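# Backlog Limits for Max-Weight Learning with History-Dependent Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted system of $L$ queues whose controller picks one of $K$ options, sees a random outcome with a fixed but unknown distribution, and then picks a service vector. Arrivals may depend on the past, but their conditional mean stays $\epsilon$ inside the capacity region. Performance is the time average backlog per queue, maximized over the horizon. With known distributions, max-weight scheduling keeps this at most $1/\epsilon$. Now suppose the first decision must be learned and the second is made by max-weight. For fixed $K\ge2$ and at least polylogarithmically many queues, we show that the best worst-case backlog over all learning rules is $\min\{L/\epsilon,1/\epsilon^2\}$, up to logarithmic factors. The lower bound uses arrivals that react to past outcomes. The loss is caused by the max-weight rule itself: an algorithm with damped weights, tuned to $\epsilon$, achieves $O(K\log^3(K/\epsilon)/\epsilon)$ for every $L$.

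## I. Introduction

Consider $L$ queues that are served in two stages on each slot $t\in\{0,1,2,\ldots\}$. The controller selects an option $k(t)\in\{1,\ldots,K\}$, such as a set of channels to measure. It observes an outcome $\omega(t)$ with unknown distribution $F_{k(t)}$. It then selects an action $I(t)$, which fixes the service rates. This is the queue stability case of the model of Neely [1]. We ask how much backlog builds up during learning when the traffic has slack $\epsilon$. Two cases are well understood.

- **Known distributions.** The max-weight policy [2] has backlog $O(1/\epsilon)$ per queue.
- **No second stage.** For unknown mean service rates and i.i.d. arrivals, Freund, Lykouris and Weng [3] show that optimistic max-weight keeps the order $1/\epsilon$, up to logarithms and factors that depend on system size. They also prove an $\Omega(K/\epsilon)$ lower bound for one queue.

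With a second stage, the value of an option is a nonlinear function of the backlog vector. The algorithm of [1] estimates this *max-weight functional* only near the current backlog, using a window of $W$ samples gathered at exploration rate $\theta$. Its guarantee per queue is therefore independent of $L$. Taking $W$ of order $K^2/\epsilon^2$ and $\theta$ of order $\epsilon$ in Theorems 1 and 3 of [1] gives backlog $O(K^4/\epsilon^4)$ per queue. In view of [3], one might expect a better estimator to reduce the exponent from 4 to 1.

We show that the best exponent is 2 if arrivals may depend on the past. Such arrivals arise, for example, when a separate flow controller reacts to the network. They are natural for drift analysis, which needs slack only in conditional expectation (see [4] for this traffic model). The table gives worst-case orders for large $L$, without logarithmic factors.

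| Controller | Backlog per queue |
|---|---|
| Max-weight second stage, best learning rule | $K/\epsilon^2$ (Theorems 1 and 2) |
| Unrestricted | $K/\epsilon$ (Theorem 4 and Remark 2) |

Theorems 1 and 3 also determine the dependence on $L$ for fixed $K$. Our lower bound concerns transient backlog and uses the dependence of arrivals on past outcomes. We do not claim it for the i.i.d. arrivals with which [1] is stated.

Other work combines max-weight with estimates of the whole channel distribution [5], discounted confidence bounds [6], or adversarial bandit algorithms under a variation condition on a reference policy [7]. Dimension-free guarantees for a related static problem appear in group distributionally robust optimization [8]. We know of no earlier lower bound of order above $1/\epsilon$ on the backlog caused by learning fixed service statistics.

Several of our tools are borrowed. The lower bound uses a randomly activated code in the manner of Feldman [9], queries chosen after seeing the sample as in adaptive data analysis [10], the bandit testing argument of [11], and the non-expansiveness of max-weight dynamics (see [12]). Its new ingredient is a rate region in which feasible traffic turns a large backlog vector almost as fast as bounded arrivals allow. The algorithms use upper confidence bounds [13] and nested variance reduction [14]. Adding recent queue increments to the weights is related to [15], [16]. Here the increments serve to cancel estimation error at all time scales.

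## II. The Limits of Max-Weight Learning

The queues start empty and evolve by

$$Q_l(t+1)=\max[Q_l(t)-\mu_l(t),0]+A_l(t).$$

Here $A(t)\in[0,1]^L$, and $\mu(t)=\hat\mu(k(t),\omega(t),I(t))\in[0,1]^L$ for a known function $\hat\mu$. Inner products and norms are taken per queue:

$$\langle x,y\rangle=\frac1L\sum_lx_ly_l,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1L\sum_l|x_l|\le\|x\|.$$

The norm $\|x\|_\infty$ is the usual one. Throughout, $K\ge2$, $0<\epsilon\le1/2$, and $O(\cdot)$ hides only absolute constants. As in [1, Theorem 1] and [3], we seek bounds that hold at every horizon, so we define

$$\overline Q=\sup_{T\ge1}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1 .$$

Let $\mathcal H(t)$ be the history before slot $t$. Let $\Lambda$ be the convex set of mean service vectors of randomized one-slot policies.

*Assumption 1 (Fixed Statistics):* Given $\mathcal H(t)$ and $k(t)=k$, the outcome $\omega(t)$ has distribution $F_k$.

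*Assumption 2 (Conditional Slack):* Given $\mathcal H(t)$, the vector $A(t)$ is independent of the decisions and outcome of slot $t$. Moreover, $\mathbb E[A(t)\mid\mathcal H(t)]+\epsilon\mathbf 1$ is entrywise at most some vector in $\Lambda$.

### A. Lyapunov Drift

For $x\ge0$ define

$$Y_k(x,\omega)=\max_I\langle x,\hat\mu(k,\omega,I)\rangle,\qquad e_k(x)=\mathbb E_{\omega\sim F_k}Y_k(x,\omega),\qquad e(x)=\max_ke_k(x).$$

We assume that the maximum over $I$ is attained measurably. These functions are positively homogeneous and 1-Lipschitz in $\|\cdot\|_1$. A policy has a *max-weight second stage* if $\langle Q(t),\mu(t)\rangle=Y_{k(t)}(Q(t),\omega(t))$ on every slot. Its first stage is unrestricted.

Assumption 2 and the squared queue equation give, respectively,

$$\langle x,\mathbb E[A(t)\mid\mathcal H(t)]\rangle\le e(x)-\epsilon\|x\|_1\quad\text{for all }x\ge0,\tag{1}$$

$$\|Q(t+1)\|^2\le\|Q(t)\|^2+2+2\langle Q(t),A(t)-\mu(t)\rangle.\tag{2}$$

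Call a policy *$C$-approximate* if, for all $T$,

$$\sum_{t<T}\mathbb E\big[e(Q(t))-\langle Q(t),\mu(t)\rangle\big]\le CT+\frac\epsilon2\sum_{t<T}\mathbb E\|Q(t)\|_1.\tag{3}$$

This is a time-summed form of the approximate scheduling condition in [1, Assumption 3]. With the parameters above, the constant obtained there is $C=O(K^4/\epsilon^3)$. Summing (2) and using (1) and (3) yields

$$\overline Q\le 2(1+C)/\epsilon.\tag{4}$$

With known distributions the left side of (3) can be made zero, and then $\overline Q\le1/\epsilon$.

### B. The Lower Bound Theorem

**Theorem 1 (Lower Bound).** There are absolute constants $c,c_1,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $L\ge c_1K\log^3(K/\epsilon)$. Then there is a finite family of systems with at most $L$ queues that satisfy Assumptions 1 and 2, share the same $\hat\mu$ and the same history-dependent arrival rule, and have these properties.

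(a) Every policy with a max-weight second stage has, in some system of the family,

$$\overline Q\ \ge\ \frac{c}{\log^3(1/\epsilon)}\min\Big\{\frac L\epsilon,\frac K{\epsilon^2}\Big\}.$$

(b) Every policy, whatever its second stage, that is $C$-approximate in all systems of the family has

$$1+C\ \ge\ \frac{c}{\log^3(1/\epsilon)}\min\Big\{L,\frac K\epsilon\Big\}.$$

*Proof.* See Appendix A. ∎

The policy may be randomized, may store the entire history, and may know $\epsilon$ and the family. Thus no choice of window, exploration schedule or estimator avoids the bound.

The idea is as follows, ignoring logarithms. Among exponentially many backlog directions, there is one at which the past samples say almost nothing about the best option. The traffic steers the queues there. The controller then errs for about $K/\epsilon^2$ slots, which adds about $K/\epsilon$ to the backlog. This can be repeated as long as the backlog can be turned to a new direction within $K/\epsilon^2$ slots. Our rate region permits turning at nearly unit speed, so growth continues until the backlog is itself about $K/\epsilon^2$.

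*Remark 1:* The construction uses an infinite stage-2 action set and an outcome vector of exponential length. The model of [1] allows both.

## III. Estimating the Functional at Many Time Scales

Let $J$ be the least positive integer with $2^J\ge1000KJ/\epsilon^2$, and put $\ell=10J$. Then $J=O(\log(K/\epsilon))$ and

$$100K\ell\le\epsilon^22^J\le200K\ell.\tag{5}$$

A *block of level $j$* is a set of slots $[i2^j,(i+1)2^j)$. The level-$j$ block containing $t$ starts at $t_j=2^j\lfloor t/2^j\rfloor$. In particular $t_0=t$.

### A. Damped Weights

Fix $\alpha\in\{0,1/J\}$. Define weights $w(t)$ and virtual queues $X(t)$, with $X(0)=0$, by

$$w(t)=X(t)+\alpha\sum_{j=0}^{J-1}\big(X(t)-X(t_j)\big),$$

$$X_l(t+1)=\max\big[X_l(t)-\mu_l(t)1\{w_l(t)\ge0\},0\big]+A_l(t).$$

By induction $X(t)\ge Q(t)$. If $\alpha=0$, then $w=X=Q$. Write $w^+$ for the entrywise positive part.

### B. The Chained Learning Algorithm

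Put $y_j=w(t_j)^+$ for $0\le j\le J$, put $y_{J+1}=0$, and let $d_j(t)=\|y_j-y_{j+1}\|_1$. Then

$$e_k(w(t)^+)=\sum_{j=0}^J\big[e_k(y_j)-e_k(y_{j+1})\big].\tag{6}$$

Both arguments of term $j$ are fixed at time $t_j$. Later samples are therefore independent of them, and their noise for this term is proportional to $d_j(t)$. On each slot the algorithm takes these steps.

- **Estimates.** Let $N_{kj}(t)$ count the slots $s\in[t_j,t)$ with $k(s)=k$. Let $\hat e_{kj}(t)$ be the average of $Y_k(y_j,\omega(s))-Y_k(y_{j+1},\omega(s))$ over these slots, or zero if there are none.
- **Stage 1.** Choose $k(t)$ to maximize $\sum_{j=0}^J\big[\hat e_{kj}(t)+d_j(t)\sqrt{\ell/(N_{kj}(t)+1)}\big]$.
- **Stage 2.** Observe $\omega(t)$ and choose $I(t)$ to maximize $\langle w(t)^+,\mu(t)\rangle$.
- **Updates.** Update $X(t)$ and the running averages.

This takes $J+1$ stage-2 optimizations per slot and no forced exploration.

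### C. Analysis of the Algorithms

**Theorem 2 (Undamped Weights).** Under Assumptions 1 and 2, the chained algorithm with $\alpha=0$ has a max-weight second stage and is $C$-approximate with $C=O(K\log(K/\epsilon)/\epsilon)$. Hence, for every $L$,

$$\overline Q=O\big(K\log(K/\epsilon)/\epsilon^2\big).$$

*Proof.* See Appendix B. ∎

For small $L$ it is better to estimate $e_k$ in all directions at once, following the optimistic approach of [3].

**Theorem 3 (Few Queues).** Under Assumptions 1 and 2, there is a policy that is given $\epsilon$, has a max-weight second stage, and achieves $\overline Q=O(KL\log(K/\epsilon)/\epsilon)$.

*Proof.* See Appendix C. ∎

Up to logarithmic factors, Theorem 1(a) is therefore tight throughout its range for fixed $K$. When also $L\ge K/\epsilon$, both parts of Theorem 1 are tight jointly in $K$ and $\epsilon$.

**Theorem 4 (Damped Weights).** Under Assumptions 1 and 2, the chained algorithm with $\alpha=1/J$ achieves, for every $L$,

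$$\overline Q=O\big(K\log^3(K/\epsilon)/\epsilon\big).$$

*Proof.* See Appendix D. ∎

The reason for the improvement is that a queue displacement $D$ over a block causes estimation error linear in $D$. Damping earns a drift credit quadratic in $D$.

*Remark 2:* The order $K/\epsilon$ is necessary, as shown in [3] for a closely related model. Here is the argument for ours, with $\epsilon\le1/100$. Take one queue with constant arrivals $1/2+3\epsilon$, and let $\delta=4\epsilon$. Service is Bernoulli with mean $1/2+\delta$ under one uniformly random option and $1/2-\delta$ under the others. By (14) below, the mean service is at most $1/2+0.8\epsilon$ on each of the first $\lfloor K/(450\delta^2)\rfloor$ slots. So $\mathbb EQ(t)\ge2\epsilon t$ during this period, and every policy has worst-case $\overline Q=\Omega(K/\epsilon)$.

## IV. Conclusion

With history-dependent arrivals and many queues, better estimation improves two-stage max-weight learning to backlog $K/\epsilon^2$ and no further, up to logarithms. Reaching $K/\epsilon$ requires changing the second stage, although that stage sees its outcome and involves no unknown parameter. We leave open whether the separation persists for time-varying traffic that is independent of past outcomes.

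## Appendix A — Proof of Theorem 1

Set

$$M=\lceil\log_2(1/\epsilon)\rceil,\qquad\delta=16000M\epsilon,\qquad N=\Big\lfloor\frac K{450\delta^2}\Big\rfloor,\qquad n=\Big\lfloor\frac L{3M}\Big\rfloor.$$

Let $T$ be the largest even integer not exceeding $c_0\min\{L,K/\epsilon\}/(M^3\epsilon^2)$. Choose the absolute constant $c_0$ small, then $c_1$ large and $\epsilon_0$ small. This ensures $\delta\le1/100$, $8\delta^2\le\epsilon$, and

$$2000\epsilon T\le\frac N{320M},\qquad \frac n{16}\ge3\delta^2T+2K\ln(T+1)+4,\qquad \frac T2\ge\max\{N,\epsilon^{-2}\}.\tag{7}$$

Indeed, small $c_0$ gives the first inequality and $3\delta^2T\le n/32$. The rest follows from $T\le K/\epsilon^3$, the lower bound on $L$, and the smallness of $\epsilon$.

### 1. A rate region that turns the backlog

There are $3nM$ queues, and inner products are normalized by this number. Index the queues by $(i,j,m)$, with $1\le i\le n$, $0\le j<M$ and $m\in\{0,1,2\}$. Let $\theta_m=2\pi m/3$. For $a,v\in\mathbb R^n$ define

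$$f(a)_{ijm}=\cos(2^ja_i+\theta_m),\qquad p(a)_{ijm}=1+2^{-j}f(a)_{ijm}.$$

The derivative of $p$ in direction $v$ is $\partial_vp(a)_{ijm}=-v_i\sin(2^ja_i+\theta_m)$. Summing over $m$ gives $\langle\mathbf 1,p(a)\rangle=1$ and, with $x=a'-a$,

$$\langle f(a)+\partial_vp(a),\,p(a')\rangle=\frac1{2nM}\sum_{i,j}2^{-j}\big[\cos(2^jx_i)+v_i\sin(2^jx_i)\big].\tag{8}$$

The entries of $p(a)$ lie in $[0,2]$. The value $\|p(a)\|^2$ lies in $[1,2]$ and does not depend on $a$. Define

$$g(a)=\tfrac14\mathbf 1+\tfrac1{16}\big(f(a)+p(a)-\mathbf 1\big),\qquad h=\langle g(a),p(a)\rangle,$$

$$G=\big\{r\in[0,\tfrac12]^{3nM}:\ \langle r,p(a')\rangle\le h+3\epsilon\ \text{ for all }a'\big\}.$$

The number $h$ does not depend on $a$, and $G$ is compact and convex. The next lemma says that the nearly optimal points of $G$ for the weight $p(a)$ extend far in each direction $\partial_vp(a)$.

**Lemma 1.** Suppose $\|v\|_\infty\le1/(16\pi M)$, $\langle z,p(a)\rangle=0$, $\|z\|\le\delta$, $\|z\|_\infty\le2\delta$, and $0\le\xi\le\epsilon$. Then $g(a)+\partial_vp(a)+z+\xi\mathbf 1\in G$.

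*Proof.* The entries of $g(a)$ lie in $[1/8,3/8]$, and the other terms change them by less than $1/8$. So the box constraint holds.

We next show that, for real $x$ and $|y|\le1/(\pi M)$,

$$\sum_{j<M}2^{-j}\big[\cos(2^jx)-1+y\sin(2^jx)\big]\le2^{-M}.\tag{9}$$

By periodicity take $|x|\le\pi$. The sine terms total at most $|x|/\pi$, which suffices if $|x|\le\pi2^{-M}$. Otherwise some $j<M$ has $2^j|x|\in[\pi/2,\pi]$. For that $j$ we have $2^{-j}(\cos(2^jx)-1)\le-2^{-j}\le-|x|/\pi$. This proves (9).

Write $p=p(a)$ and $\Delta=p(a')-p$. We have $\langle g(a)+\partial_vp+z,p\rangle=h$. Since $\langle\mathbf 1,\Delta\rangle=0$,

$$\langle g(a)+\partial_vp+z,\Delta\rangle=\tfrac1{16}\langle f(a)+\partial_{16v}p,\Delta\rangle+\langle\tfrac1{16}p+z,\Delta\rangle.$$

By (8) and (9), the first term is at most $2^{-M}\le\epsilon$. Since $\|p(a')\|=\|p\|$, the second equals $-\|\Delta\|^2/32+\langle z,\Delta\rangle$, which is at most $8\delta^2\le\epsilon$. Finally $\langle\xi\mathbf 1,p(a')\rangle\le\epsilon$. ∎

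### 2. The unknown distributions

Choose a code $U\subset\{-1,1\}^n$ of size $\lfloor e^{n/16}\rfloor$ such that $|u\cdot u'|\le n/2$ for distinct words, where $u\cdot u'$ is the ordinary dot product. Such a code exists by a union bound, because a random pair fails with probability at most $2e^{-n/8}$.

Let $b_0=(\frac14+\frac1{16M})\mathbf 1$. For $u\in U$ let

$$(b_u)_{ijm}=\tfrac14+\tfrac14\,1\{j=0\}\,u_i\cos(\pi/2+\theta_m).$$

These vectors have entries in $[0,1/2]$. For real $\phi$ and $u,u'\in U$,

$$\langle b_{u'}-b_0,\,p(\phi u)\rangle=\frac1{8M}\Big(\frac{u\cdot u'}n\sin\phi-\frac12\Big).\tag{10}$$

This is nonpositive when $u'\ne u$.

The outcome is a bit vector $\omega=(\omega_u)_{u\in U}$. The second stage may choose any service vector $r+b$, where $r\in G$ and $b$ is either $b_0$ or some $b_u$ with $\omega_u=1$.

A system of the family is specified by labels $\kappa\in\{1,\ldots,K\}^U$. Under option $k$ the bits are independent. The bit $\omega_u$ has mean $1/2+\delta$ if $k=\kappa_u$, and mean $1/2-\delta$ otherwise. We draw the labels independently and uniformly. Unconditional expectations below include this draw.

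### 3. The arrivals

Let $S_{uk}$ be the number of ones minus the number of zeros seen so far in bit $u$ under option $k$. Call $u$ *balanced* if $|S_{uk}|\le1$ for all $k$. Divide time into frames of $N$ slots. At the start of each frame the traffic selects the first balanced word $u$, or the first word of $U$ if none is balanced.

We define a reference path in continuous time $\tau\in[0,T]$. In each frame let $\phi(\tau)$ increase linearly from $0$ to $2\pi$. Evaluate $p$, $g$ and $\partial_vp$ at $a=\phi(\tau)u$, and set

$$\beta=(b_u-b_0)1\{\sin\phi>\tfrac12\},\qquad\gamma=\langle\beta,p\rangle=\frac{(\sin\phi-\frac12)^+}{8M},$$

$$\rho(\tau)=\int_0^\tau\frac{2\delta\gamma(s)}{\|p\|^2}\,ds,\qquad q(\tau)=\rho(\tau)p .$$

The path $q$ is continuous across frames because $p(2\pi u)=p(0)$. The functions $\gamma$, $\rho$ and $\|q\|$ are deterministic. The function $(\sin\phi-\frac12)^+$ has maximum $1/2$ and mean $(\sqrt3-\pi/3)/(2\pi)>1/10$. Hence $\dot\rho\le2000\epsilon$, and each full frame adds at least $200\epsilon N$ to $\rho$. Therefore

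$$\rho(\tau)\le2000\epsilon\tau\ \text{ for all }\tau,\qquad\rho(\tau)\ge100\epsilon\tau\ \text{ for }\tau\ge N.\tag{11}$$

Put $v=(2\pi\rho/N)u$ and $z=\dot\rho p-2\delta\beta$. By (7) and (11), $\|v\|_\infty\le1/(16\pi M)$. The vector $z$ is $-2\delta$ times the component of $\beta$ orthogonal to $p$. So $\|z\|\le\delta$ and $\|z\|_\infty\le2\dot\rho+\delta\le2\delta$, and Lemma 1 applies. Define reference arrival and service rates

$$\lambda=g+\partial_vp+z+b_0+(\tfrac12+\delta)\beta,\qquad\nu=g+b_0+(\tfrac12-\delta)\beta.$$

Both have entries in $[0,1]$, and $\dot q=\partial_vp+\dot\rho p=\lambda-\nu$. The actual arrivals are

$$A(t)=\int_t^{t+1}\lambda(\tau)\,d\tau\ \text{ for }t<T,\qquad A(t)=0\ \text{ for }t\ge T.$$

They are determined by the history and do not use $\kappa$. By Lemma 1, $\lambda(\tau)+\epsilon\mathbf 1$ is a mean service vector achievable with option $\kappa_u$. So is its average over a slot. Thus Assumption 2 holds for every $\kappa$.

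The vector $\nu$ is achievable with every option, by sometimes declining $b_u$ if necessary. Also, (10) gives $e_k(p)\le h+3\epsilon+\langle b_0,p\rangle+\gamma\Pr_{F_k}[\omega_u=1]$. Hence, for every $k$ and every $x\ge0$,

$$\langle x,\nu\rangle\le e_k(x),\qquad e_k(q)-\langle q,\nu\rangle\le\rho\big(3\epsilon+2\delta\gamma\,1\{k=\kappa_u\}\big).\tag{12}$$

### 4. The controller often picks the wrong option

**Lemma 2.** For every policy and every $t<T$, $\Pr[k(t)=\kappa_u]\le3/4$, where $u$ is the word of the current frame.

*Proof.* Fix $\kappa$ and draw the successive outcomes of each option in advance. Fix sample counts $n_1,\ldots,n_K$ with sum at most $T$. The central binomial terms give

$$\Pr[|S_{uk}|\le1]\ge\frac{(1-4\delta^2)^{n_k/2}}{n_k+1}.$$

So the words are balanced independently, each with probability at least $\pi_0=(T+1)^{-K}e^{-3\delta^2T}$. By a union bound over the counts and (7), the probability that some frame has no balanced word is at most

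$$(T+1)^K(1-\pi_0)^{|U|}\le\frac{(T+1)^K}{\pi_0|U|}\le2e^{-4}<0.04.\tag{13}$$

Now condition on a history at the start of a frame whose word $u$ is balanced. The likelihood of $\kappa$ factors over words, since decisions and arrivals depend on $\kappa$ only through observed outcomes. The labels therefore remain independent. The posterior probability of $\kappa_u=k$ is proportional to $\zeta^{S_{uk}}$, where $\zeta=(1+2\delta)/(1-2\delta)$. It is thus at most $\zeta^2/K\le1.1/K$.

Condition also on the other labels. Let $P_k$ be the law of the frame when $\kappa_u=k$. Let $P_0$ be its law when bit $u$ has mean $1/2-\delta$ under all options. Let $\bar n_k$ be the expected number of uses of option $k$ in the frame under $P_0$, so that $\sum_k\bar n_k\le N$. For $\delta\le1/18$, the chain rule gives

$$\mathrm{KL}(P_0\|P_k)=\bar n_k\cdot2\delta\ln\zeta\le9\delta^2\bar n_k.$$

Pinsker's and Jensen's inequalities then give

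$$\frac1K\sum_kP_k[k(t)=k]\le\frac1K+\sqrt{\frac{9\delta^2N}{2K}}\le0.6.\tag{14}$$

With (13), $\Pr[k(t)=\kappa_u]\le1.1\cdot0.6+0.04<3/4$. ∎

### 5. The backlog follows the reference path

Let $\sigma(t)=Y_{k(t)}(Q(t),\omega(t))-\langle Q(t),\mu(t)\rangle\ge0$ be the weight lost in the second stage.

**Lemma 3.** For every policy and every integer $t\in[T/2,T]$,

$$4\rho(t)\,\mathbb E\|Q(t)\|_1+2\sum_{s<t}\mathbb E\sigma(s)\ge0.15\,\rho(t)^2.$$

*Proof.* Let $Z=Q-q$, $\bar\nu(s)=\int_s^{s+1}\nu(\tau)\,d\tau$, and $\iota(s)=(\mu(s)-Q(s))^+$. Then

$$Z(s+1)-Z(s)=\bar\nu(s)-\mu(s)+\iota(s),$$

and this vector has entries in $[-1,1]$. Since $q\ge0$, we have $\langle Z,\iota\rangle\le\langle Q,\iota\rangle\le1/4$. Hence

$$\|Z(s+1)\|^2-\|Z(s)\|^2\le\tfrac32+2\langle Q(s)-q(s),\bar\nu(s)-\mu(s)\rangle.$$

Condition on $\kappa$, $\mathcal H(s)$ and $k(s)=k$. By the first part of (12), the conditional mean of $\langle Q,\bar\nu-\mu\rangle$ is at most that of $\sigma(s)$. The conditional mean of $\langle q,\mu-\bar\nu\rangle$ is at most

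$$e_k(q(s))-\langle q(s),\bar\nu(s)\rangle\le1+\int_s^{s+1}\rho\big(3\epsilon+2\delta\gamma1\{k=\kappa_u\}\big)\,d\tau.$$

This uses the second part of (12) and $\|q(\tau)-q(s)\|_1\le\tau-s$.

Now observe that $\frac d{d\tau}\|q\|^2=4\delta\rho\gamma$. Take expectations, apply Lemma 2, and sum over $s<t$ to get

$$\mathbb E\|Z(t)\|^2\le4t+6\epsilon t\rho(t)+\tfrac34\|q(t)\|^2+2\sum_{s<t}\mathbb E\sigma(s).$$

On the other hand, $\|Z\|^2\ge\|q\|^2-2\langle Q,q\rangle\ge\|q\|^2-4\rho\|Q\|_1$, and $\|q\|^2\ge\rho^2$. By (7) and (11), $\rho(t)\ge100\epsilon t\ge1/\epsilon$. Thus $4t\le0.04\rho(t)^2$ and $6\epsilon t\rho(t)\le0.06\rho(t)^2$. The lemma follows because $0.25-0.04-0.06=0.15$. ∎

*Proof of Theorem 1.* For $t\in[T/2,T]$ we have $\rho(t)\ge50\epsilon T$.

(a) Here $\sigma=0$, so Lemma 3 gives $\mathbb E\|Q(t)\|_1\ge\epsilon T$ for $T/2\le t<T$. The time average over $[0,T)$ is therefore at least $\epsilon T/2$. This holds on average over $\kappa$, and hence for some $\kappa$.

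(b) By (4), $\sum_{t<T}\mathbb E\|Q(t)\|_1\le2(1+C)T/\epsilon$. So some $t\in[T/2,T)$ has $\mathbb E\|Q(t)\|_1\le4(1+C)/\epsilon$. Since $e_k\le e$, inequality (3) gives $\sum_{s<T}\mathbb E\sigma(s)\le2(1+C)T$. Lemma 3 now yields

$$0.15\rho(t)^2\le\frac{16(1+C)\rho(t)}\epsilon+4(1+C)T\le\frac{17(1+C)\rho(t)}\epsilon.$$

Hence $1+C\ge0.4\epsilon^2T$. Substituting the value of $T$ proves both parts. ∎

## Appendix B — Proof of Theorem 2

Let $\mathcal B_T$ be the set of blocks of levels $0,\ldots,J-1$ contained in $[0,T)$. For a block $B=[s,s')$ put $D_B=\|X(s')-X(s)\|$, so that $D_B\le|B|$. For $j<J$, the definition of $w$ gives

$$w(t_j)-w(t_{j+1})=\big(1+\alpha(J-1-j)\big)\big(X(t_j)-X(t_{j+1})\big).$$

Thus $d_j(t)=0$ if $t_j=t_{j+1}$. Otherwise

$$d_j(t)\le2D_B,\quad\text{where }B=[t_{j+1},t_j)\text{ is the preceding block of level }j.\tag{15}$$

At the top level $y_J=X(t_J)$, so $d_J(t)=\|X(t_J)\|_1$. Define the stage-1 loss $R(t)=e(w(t)^+)-e_{k(t)}(w(t)^+)$.

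**Lemma 4.** For either value of $\alpha$ and every $T$,

$$\sum_{t<T}\mathbb ER(t)\le\frac\epsilon2\,2^J\sum_{i:\,i2^J<T}\mathbb E\|X(i2^J)\|_1+10\sum_{B\in\mathcal B_T}\sqrt{K\ell|B|}\;\mathbb ED_B.$$

*Proof.* Condition on the history at the start of a level-$j$ block. This fixes $y_j$, $y_{j+1}$ and $d_j$ for the whole block. By Assumption 1, the subsequent outcomes of option $k$ form an initial segment of an i.i.d. sequence with distribution $F_k$. Each difference $Y_k(y_j,\omega)-Y_k(y_{j+1},\omega)$ lies in $[-d_j,d_j]$.

Call the block *bad* if, for some option $k$ and some slot $t$ in it, $\hat e_{kj}(t)$ differs from term $j$ of (6) by more than $d_j\sqrt{\ell/(N_{kj}(t)+1)}$. This cannot occur when $N_{kj}(t)=0$. Apply Hoeffding's inequality with a union bound over options and sample counts. The block is bad with conditional probability at most $\eta=2K2^Je^{-\ell/4}$. Since $8K\le2^J$ and $\ell=10J$, we have $4\eta2^{J/2}\le1$.

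Even in a bad block the estimation error is at most $2d_j$. Comparing the indices of $k(t)$ and of the best option therefore gives

$$R(t)\le\sum_{j=0}^Jd_j(t)\left[2\sqrt{\frac\ell{N_{k(t)j}(t)+1}}+4\cdot1\{\text{the level-}j\text{ block of }t\text{ is bad}\}\right].$$

Within one level-$j$ block, $\sum_t(N_{k(t)j}(t)+1)^{-1/2}\le2\sqrt{K2^j}$ by the Cauchy–Schwarz inequality. The expected contribution of the block is thus at most

$$\big(4\sqrt{K\ell2^j}+4\eta2^j\big)\mathbb Ed_j\le5\sqrt{K\ell2^j}\;\mathbb Ed_j.$$

Sum over all blocks that meet $[0,T)$. For $j<J$ use (15). For $j=J$ use $5\sqrt{K\ell2^J}\le\epsilon2^J/2$, which follows from (5). ∎

*Proof of Theorem 2.* Here $w=X=Q$, so $\sum_{t<T}\mathbb ER(t)$ is the left side of (3).

In the first sum of Lemma 4 the term $i=0$ vanishes. For $i\ge1$, $\|Q(i2^J)\|_1$ exceeds the average of $\|Q(t)\|_1$ over the preceding level-$J$ block by at most $2^J$. In the second sum use $D_B\le|B|$. The left side of (3) is then at most

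$$\frac\epsilon2\sum_{t<T}\mathbb E\|Q(t)\|_1+T\Big(\frac\epsilon22^J+10\sqrt{K\ell}\sum_{j<J}2^{j/2}\Big).$$

By (5), the coefficient of $T$ is $O(K\ell/\epsilon)$. The backlog bound follows from (4). ∎

## Appendix C — Proof of Theorem 3

Let $N_k(t)$ count all uses of option $k$ before slot $t$. Let $\hat e_k(x)$ be the average of $Y_k(x,\cdot)$ over their outcomes, or zero if there are none. Put $\ell_t=L\ln(33/\epsilon)+\ln(2K(t+1)^2)$. The policy chooses $k(t)$ to maximize

$$\hat e_k(Q(t))+\|Q(t)\|_1\sqrt{\ell_t/(N_k(t)+1)}$$

and uses a max-weight second stage.

The set $\{x\ge0:\|x\|_1=1\}$ has an $(\epsilon/16)$-net in $\|\cdot\|_1$ of size at most $(33/\epsilon)^L$. Apply Hoeffding's inequality with a union bound over the net, the options and the sample counts. Outside an event $E_t$ of probability at most $1/(t+1)$,

$$|\hat e_k(x)-e_k(x)|\le\|x\|_1\Big(\sqrt{\ell_t/(N_k(t)+1)}+\epsilon/8\Big)\quad\text{for all }k\text{ and all }x\ge0.$$

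On $E_t$ the stage-1 loss is at most $\|Q(t)\|_1\le t$. Define $r_t=\big(2\sqrt{\ell_t/(N_{k(t)}(t)+1)}-\epsilon/4\big)^+$. Then (1) and (2) give

$$\|Q(t+1)\|^2-\|Q(t)\|^2\le2+2t1_{E_t}+(2r_t-\epsilon)\|Q(t)\|_1+\xi_t,\tag{16}$$

where the $\xi_t$ are martingale differences with $\mathbb E\xi_t^2\le4\mathbb E\|Q(t)\|^2$.

Fix $T$. For $t<T$, $r_t$ vanishes once $N_{k(t)}(t)+1\ge64\ell_T/\epsilon^2$. Hence $\sum_{t<T}r_t\le R$, where $R=32K\ell_T/\epsilon$.

Let $\Gamma^2=\mathbb E\max_{t\le T}\|Q(t)\|^2$, which is finite. Summing (16) and using Doob's $L^2$ inequality gives $\Gamma^2\le4T+2R\Gamma+4\Gamma\sqrt T$. Thus $\Gamma\le2R+6\sqrt T$. Summing (16) in expectation also gives

$$\epsilon\sum_{t<T}\mathbb E\|Q(t)\|_1\le4T+2R\Gamma.$$

If $T\ge R^2$, the time average backlog is therefore at most $20/\epsilon$. If $T<R^2$, it is at most $\Gamma\le8R$. In this case the definition of $R$ forces $\ln(T+1)=O(\log(KL/\epsilon))$, so $R=O(KL\log(K/\epsilon)/\epsilon)$. ∎

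## Appendix D — Proof of Theorem 4

First let $T$ be a multiple of $2^J$, so that $\sum_{B\in\mathcal B_T}|B|=JT$. Write $\Delta(t)=X(t+1)-X(t)$, which has $\|\Delta(t)\|\le1$. Define

$$S_1=\sum_{t<T}\mathbb E\|X(t_J)\|_1,\qquad S_2=\sum_{B\in\mathcal B_T}\sqrt{K\ell|B|}\;\mathbb ED_B,\qquad S_3=\sum_{B\in\mathcal B_T}\mathbb ED_B^2.$$

We bound $\sum_{t<T}\mathbb E\langle w(t),\Delta(t)\rangle$ from both sides.

For a block $B$ that starts at $s$,

$$\sum_{t\in B}\langle X(t)-X(s),\Delta(t)\rangle=\tfrac12D_B^2-\tfrac12\sum_{t\in B}\|\Delta(t)\|^2\ge\tfrac12(D_B^2-|B|).$$

In the same way $\sum_{t<T}\langle X(t),\Delta(t)\rangle\ge-T/2$. With $\alpha=1/J$ these give

$$\sum_{t<T}\mathbb E\langle w(t),\Delta(t)\rangle\ge\frac{S_3}{2J}-T.\tag{17}$$

For the other direction consider one queue. If $w_l<0$, then $w_l\Delta_l=w_lA_l\le0$. If $w_l\ge0$, then $\Delta_l=A_l-\mu_l+(\mu_l-X_l)^+$, and $w_l\le2X_l$ implies $w_l(\mu_l-X_l)^+\le1/2$. So $\langle w,\Delta\rangle\le\frac12+\langle w^+,A-\mu\rangle$. By (1),

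$$\mathbb E\langle w(t),\Delta(t)\rangle\le\tfrac12-\epsilon\,\mathbb E\|w(t)^+\|_1+\mathbb ER(t).\tag{18}$$

The triangle inequality gives $\|w(t)^+\|_1\ge\|X(t_J)\|_1-\sum_{j<J}d_j(t)$. Each $B\in\mathcal B_T$ has $|B|\le2^{J-1}$, so (5) gives $\epsilon|B|\le10\sqrt{K\ell|B|}$. With (15), this shows that

$$\epsilon\sum_{t<T}\mathbb E\|w(t)^+\|_1\ge\epsilon S_1-20S_2.$$

Lemma 4 gives $\sum_{t<T}\mathbb ER(t)\le\epsilon S_1/2+10S_2$. Combining these two bounds with (17) and (18) yields

$$\frac{S_3}{2J}+\frac\epsilon2S_1\le\frac32T+30S_2.$$

By the Cauchy–Schwarz inequality $S_2\le\sqrt{K\ell JTS_3}$, and so $30S_2\le S_3/(4J)+900K\ell J^2T$. It follows that

$$S_1=O(KJ^3T/\epsilon),\qquad S_3=O(KJ^4T),\qquad S_2=O(KJ^3T).$$

Since $X(t)=X(t_J)+\sum_{j<J}\big(X(t_j)-X(t_{j+1})\big)$, we obtain

$$\sum_{t<T}\mathbb E\|X(t)\|_1\le S_1+\sum_{B\in\mathcal B_T}|B|\,\mathbb ED_B\le S_1+\frac{10S_2}\epsilon=O(KJ^3T/\epsilon).$$

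Any horizon of at least $2^J$ can be rounded up to a multiple of $2^J$ at the cost of a factor of two.

For $t<2^J$, the vector $X(t)$ is a sum of increments over at most $J$ distinct blocks in $\mathcal B_{2^J}$. The bound on $S_3$ with $T=2^J$, together with (5), gives

$$\mathbb E\|X(t)\|_1\le\sqrt{JS_3}=O\big(\sqrt{KJ^52^J}\big)=O(KJ^3/\epsilon).$$

Since $Q(t)\le X(t)$, the theorem follows. ∎
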